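# Quasi-Random Sampling Near the Landau Rate with Dimension-Free Stability

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Noise-stable sampling of multivariate band-limited signals is considered when neither the bandwidths along the coordinate axes nor the final sampling density is known in advance. The admissible bands are all translates and coordinate dilates of at most $2^d$ prescribed convex bodies in $\mathbb R^d$, each symmetric about the coordinate hyperplanes. Examples are the axis-parallel boxes and ellipsoids of all aspect ratios. It is shown that for every $\varepsilon\in(0,1)$ one progressive design samples all these bands stably, as soon as the volume of the band is at most $1-\varepsilon$ times the density of the collected points. The stability constants depend on $\varepsilon$ only, and not on the dimension. A lattice must oversample the same family of boxes by a factor exponential in $d$. In high dimension the design is a random thinning of an algebraic quasicrystal, and its guaranteed frame bounds are arbitrarily close to $(1\pm\sqrt v)^2$, where $v$ is the ratio of the volume to the density. The main tool is a theorem on random selection from incoherent frames that has no logarithmic loss.

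## 1. Introduction

For a compact set $S\subset\mathbb R^d$, let $BL(S)$ be the space of finite energy signals whose Fourier transform $\int f(x)e^{-2\pi i\omega\cdot x}dx$ vanishes outside $S$. Suppose that on a set of points of density $t$ we observe

$$Y_x=f(x)+Z_x,$$

where the errors $Z_x$ are uncorrelated, with mean zero and variance $\sigma^2$. The effect of the noise is governed by the constants in

$$A\|f\|^2\le \frac1t\sum_x|f(x)|^2\le B\|f\|^2,\qquad f\in BL(S).\tag{1}$$

By Landau's theorem [14], (1) with $A>0$ requires $|S|\le t$, where $|S|$ is the volume of $S$.

Pawlak and Rafajłowicz [20] proposed to take such samples along the golden ratio sequence, and they pointed to multivariate quasi-random points as the natural next step. Quasi-random points have two advantages over a grid. They can be refined gradually without discarding earlier samples, and they are evenly spread with respect to boxes of every aspect ratio. The basic question is what these advantages cost in sampling rate and in stability.

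For a lattice of density $t$, the second advantage alone has an exponential cost. By Minkowski's theorem the dual lattice contains a vector $\omega\ne0$ with $\sum|\omega_i|\le(d!\,t)^{1/d}$. Hence $\prod|\omega_i|\le t\,d!/d^d$. Every signal $g(x)(1-e^{2\pi i\omega\cdot x})$ vanishes on the lattice, and $g$ may have an arbitrarily small spectrum. Thus a lattice that samples all axis-parallel boxes of a given volume must oversample by at least $d^d/d!\sim e^d/\sqrt{2\pi d}$. Independent random points do not help, since they fail (1) on the whole space [5].

The aim of this paper is to show that both advantages can be had at any rate above the Landau rate, with constants that do not depend on $d$.

Earlier results meet these requirements only in part.

- For one given band, the solution of the Kadison–Singer problem yields sets with absolute frame bounds [18], also near the critical density [9]. The set depends on the band.
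- Universal sampling sets [19], and in particular simple quasicrystals [17], serve every compact band with $|S|<t$. The constants depend on the band. They were made uniform over certain compact families in [12].
- For trigonometric polynomials, Temlyakov [24] obtained one set for boxes of all aspect ratios. His oversampling factor depends on $d$.
- Random periodic patterns, which lose a logarithmic factor, are studied in [3].

In a fixed dimension, uniform constants near the Landau rate follow quickly from [17] and Dirichlet's unit theorem (Proposition 1). The difficulty is to remove the dependence on $d$.

Several ideas in the proof come from elsewhere. Class field towers are a known source of good lattices [15]. Bukh and Chao [10] used periodicity to reduce unboundedly many boxes to a bounded number of events in the dispersion problem. The usual bound for sums of random rank-one operators [22], [1] would lose a power of $d$ here, so we replace it by Theorem 3. Its proof combines the barrier method of [6], in the random form of [23], [11], with the trace exponential of [1]. That small inner products can remove logarithms goes back to [8]. Limiting spectra of related random submatrices are studied in [2], [13].

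## 2. Reconstruction Algorithms with Algebraic Points

A *shape* is a compact convex set $K\subset\mathbb R^d$ with nonempty interior that is invariant under all sign changes of coordinates. A *band of shape $K$* is a translate of the image of $K$ under a positive diagonal matrix. Write $\mathrm{Nm}(z)=\prod_i|z_i|$, and let $a_i=\max_{\omega\in K}\omega_i$ be the semi-axes of $K$. Then

$$\frac1{d!}\prod 2a_i\le|K|\le\prod 2a_i,\qquad \mathrm{Nm}(\omega)\le|K|\ \text{ for }\omega\in 2K.\tag{2}$$

Indeed, $K$ contains the points $\pm a_ie_i$, and with each of its points it contains the box spanned by the reflections of that point.

A *design* is a set $\Lambda\subset\mathbb R^d\times\mathbb R$. A point $(x,\tau)\in\Lambda$ means that the sample at $x$ is taken at time $\tau$. For a compact interval $I$ of positive length put

$$\Lambda_I=\{x:(x,\tau)\in\Lambda\text{ for some }\tau\in I\}.$$

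This set plays the role of a block of consecutive terms of a sequence. The design has *unit rate* if every $\Lambda_I$ is uniformly separated and has uniform density $|I|$. We shall use (1) for the points $\Lambda_I$, with $t=|I|$.

Consider a totally real number field of degree $D>d$ and discriminant $\Delta^D$. The real embeddings turn its ring of integers into a lattice $\mathcal O\subset\mathbb R^D$ of covolume $\Delta^{D/2}$. Nonzero vectors of $\mathcal O$ have $\mathrm{Nm}\ge1$. Nonzero vectors of the dual lattice, which is the inverse different, have $\mathrm{Nm}\ge\Delta^{-D}$. In particular, $\mathcal O$ projects injectively and densely to each factor of $\mathbb R^d\times\mathbb R^{D-d}$.

We use the following standard fact about any translate of a lattice with this property [4, Ch. 7]. Let $W\subset\mathbb R^{D-d}$ be bounded, with boundary of measure zero. Keep the points whose second component lies in $W$. Their first components form a uniformly separated set, whose uniform density is $|W|$ divided by the covolume.

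**The plain design.** Take $D=d+1$ and $\Lambda=\Delta^{-1/2}\mathcal O$. This design has unit rate. For $d=1$ and the field $\mathbb Q(\sqrt5)$ it is the counterpart of the golden ratio sequence.

**The thinned design.** By the Golod–Shafarevich theorem, some real quadratic field has an infinite 2-class field tower, unramified also at the real places [21]. Hence there are totally real fields of all degrees $2^k$, $k\ge1$, with the same value of $\Delta$. Choose one with $d+2\le D\le 2d+2$. Put $\Gamma=(2\Delta)^{-1}\mathcal O$, and let $V=(2\sqrt\Delta)^{-D}$ be its covolume. Then

$$V\le2^{-D},\qquad \mathrm{Nm}\ge(2\Delta)^{-D}\text{ on }\Gamma\setminus\{0\},\qquad \mathrm{Nm}\ge2^D\text{ on }\Gamma^*\setminus\{0\}.\tag{3}$$

Write the points of $\mathbb R^D$ as $(x,\tau,y)\in\mathbb R^d\times\mathbb R\times\mathbb R^m$.

Fix a Schwartz function $w_1\ge0$ on $\mathbb R$ with integral one and spectrum in $[-\frac12,\frac12]$. Thus $w_1\le1$ and $|w_1'|\le\pi$. Let $w(y)=\prod w_1(y_i)$. Given a small $\eta>0$, choose $R=R(\eta)\ge1$ so that $r=R\sqrt m$ satisfies $\int w(y)|y|^2r^{-2}dy\le\eta$. Put

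$$P(y)=(1-2\eta)\,V\,w(y)\,\mathbf 1_{\{|y|\le r\}},\qquad Q=4^{D^2}.$$

The *label* $[\gamma]$ of $\gamma\in\Gamma$ is its class in $\Gamma/Q\Gamma$. To the $Q^D$ labels attach independent variables $U_c$, uniform on $[0,1]$, and let

$$\Lambda^\circ=\{(x,\tau):\ \gamma=(x,\tau,y)\in\Gamma,\ U_{[\gamma]}<P(y)\}.\tag{4}$$

Apply the density formula to each class; the level sets of $w$ are null because $w$ is analytic. We find that $\Lambda^\circ_I$ has uniform density $\lambda|I|$, where

$$\lambda=Q^{-D}\sum_c V^{-1}|\{y:P(y)>U_c\}|.$$

This is an average of $Q^D$ independent terms bounded by $e^{O(D\log D)}$, and its mean lies in $[1-3\eta,1]$. For large $d$, Chebyshev's inequality gives

$$\mathbf P(|\lambda-1|>4\eta)\le e^{-D^2}.\tag{5}$$

The thinned design is $\Lambda=\{(x,\lambda\tau):(x,\tau)\in\Lambda^\circ\}$. It has unit rate whenever $\lambda>0$. Its definition involves no shape and no band.

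**The estimate.** Let $\varphi_x$ be the reproducing kernel of $BL(S)$, so that $f(x)=\langle f,\varphi_x\rangle$ and $\|\varphi_x\|^2=|S|$. If (1) holds with $A>0$, the operator $\mathcal Ff=\sum_{x\in\Lambda_I}f(x)\varphi_x$ is invertible. Given observations on a set $E\subset\Lambda_I$ of $n$ points, we use

$$\tilde f=\sum_{x\in E}Y_x\,\mathcal F^{-1}\varphi_x.\tag{6}$$

## 3. Stability and the MISE

**Theorem 1** *For every $\varepsilon\in(0,1)$ there is a constant $C(\varepsilon)$ with the following property. For every $d\ge1$ and every list of at most $2^d$ shapes in $\mathbb R^d$, there is a design of unit rate such that*

$$C(\varepsilon)^{-1}\|f\|^2\le\frac1{|I|}\sum_{x\in\Lambda_I}|f(x)|^2\le C(\varepsilon)\|f\|^2$$

*for every interval $I$, every band $S$ of a listed shape with $|S|\le(1-\varepsilon)|I|$, and every $f\in BL(S)$.*

In high dimension the constants are explicit.

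**Theorem 2** *For every $\varepsilon\in(0,1)$ there are $\eta>0$ and $d_0$ with the following property. Let $d\ge d_0$, and fix a list of at most $2^d$ shapes. With probability at least $1-e^{-d}$, the thinned design has unit rate and satisfies (1) with*

$$A=(1-\sqrt v)^2-\varepsilon,\qquad B=(1+\sqrt v)^2+\varepsilon,\qquad v=|S|/|I|,$$

*simultaneously for all intervals $I$ and all bands $S$ of a listed shape with $v\le1-\varepsilon$.*

Theorem 2 is proved in Section 5. It rests on the next result, proved in Section 4. We write $\varphi\varphi^*$ for the operator $f\mapsto\langle f,\varphi\rangle\varphi$, and identify a scalar with that multiple of the identity.

**Theorem 3** *Fix $v\in(0,1)$ and $\eta>0$. Let $L\ge L_0(v,\eta)$ and $\mu=\exp(-(\log L)^3)$. Let $N\le e^L$, and suppose that vectors $\varphi_1,\dots,\varphi_N$ in a Hilbert space and numbers $p_j\in[0,\mu]$ satisfy*

$$\|\varphi_j\|^2=v,\qquad|\langle\varphi_i,\varphi_j\rangle|\le\mu\ \ (i\ne j),\qquad\sum_jp_j\varphi_j\varphi_j^*\le1.$$

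*If $\xi_j$ are independent Bernoulli variables with means $p_j$, then with probability at least $1-e^{-L}$,*

$$v-2\sqrt v-\eta\le\sum_j(\xi_j-p_j)\varphi_j\varphi_j^*\le v+2\sqrt v+\eta .$$

The remaining dimensions are covered by the plain design.

**Proposition 1** *For fixed $d$ and $\varepsilon$, the plain design satisfies (1) with positive constants common to all intervals $I$ and all bands $S$, of any shape, with $|S|\le(1-\varepsilon)|I|$.*

*Proof.* We use the theorem of Matei and Meyer [17]. It concerns a lattice $\Lambda\subset\mathbb R^d\times\mathbb R$ of covolume one whose two projections are injective with dense range. It says that $\Lambda_{[-t/2,t/2]}$ satisfies (1), with some positive constants, for every compact $S$ with $|S|<t$.

After a modulation and an enlargement, $S$ is centered and $|S|=(1-\varepsilon)|I|$. The squares of units act on $\Lambda$ by positive diagonal matrices of determinant one, and this action preserves the constants in (1). By Dirichlet's theorem they form a cocompact subgroup of the group of all such matrices. In view of (2), we may therefore assume that $|I|$ and the semi-axes of $S$ lie in a fixed compact subset of $(0,\infty)$.

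By Blaschke's selection theorem the pairs $(S,|I|)$ now range over a compact set. So there are finitely many pairs $(S',t')$ with $|S'|<t'$ such that each $(S,I)$ satisfies $S\subset S'$ and $t'<|I|<2t'$ for one of them. The time coordinates of $\Lambda$ are dense. Hence $\Lambda_I$ contains a translate of $\Lambda_{[-t'/2,t'/2]}$ and is contained in a translate of $\Lambda_{[-t',t']}$. Apply the cited theorem to these finitely many sets. ∎

*Proof of Theorem 1.* Apply Theorem 2 with $\varepsilon^2/8$ in place of $\varepsilon$. Since $(1-\sqrt{1-\varepsilon})^2\ge\varepsilon^2/4$, we may take $A=\varepsilon^2/8$ and $B=5$ for $d\ge d_0$. Proposition 1 covers the finitely many smaller $d$. ∎

The conclusion of Theorem 1 also holds for the whole family of weighted $\ell^p$ balls, $1\le p\le\infty$. For large $d$, list the unit balls with $1/p\in d^{-2}\mathbb Z$. Every unit $\ell^p$ ball lies in a listed one whose volume is at most $d^{1/d}=1+o(1)$ times larger. For the other $d$ use Proposition 1.

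**Corollary 1** *Under the conditions of Theorem 1, with $C=C(\varepsilon)$, the estimate (6) satisfies*

$$\sup_x\operatorname{var}\tilde f(x)\le C\sigma^2\frac{|S|}{|I|},$$

$$MISE(\tilde f)=\mathbf E\|\tilde f-f\|^2\le\frac{C^2\sigma^2n|S|}{|I|^2}+\frac C{|I|}\sum_{x\in\Lambda_I\setminus E}|f(x)|^2 .$$

*Proof.* We have $\|\mathcal F^{-1}\|\le C/|I|$. The vectors $\mathcal F^{-1}\varphi_x$, $x\in\Lambda_I$, form a frame with frame operator $\mathcal F^{-1}$. Thus the variance at $x$ is at most $\sigma^2\langle\mathcal F^{-1}\varphi_x,\varphi_x\rangle$, and the integrated variance is $\sigma^2\sum_{x\in E}\|\mathcal F^{-1}\varphi_x\|^2$. The bias is $-\sum_{x\in\Lambda_I\setminus E}f(x)\mathcal F^{-1}\varphi_x$, and the upper frame bound $C/|I|$ controls its norm. ∎

## 4. Random Selection from an Incoherent Frame

The proof of Theorem 3 has two stages. We first show that a vector not yet selected has almost no spectral mass outside the Marchenko–Pastur interval. Moments of order about $(\log L)^{3/2}$ suffice for this. We then select the vectors gradually. An eigenvalue outside the interval can move only in very small steps, and so it cannot cross a suitably moving barrier.

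Throughout, $L$ is large, $q=L^2$ and $s=L^4$. Constants $c,C$ do not depend on $L$. Until the last step we assume that

$$\sum_jp_j\varphi_j\varphi_j^*=1,\tag{7}$$

and we allow $N\le e^{5L}$. The dimension of the space is then at most $N$.

For $t\in[0,1]$, let the $\xi_j$ have means $tp_j$, and put $X=\sum\xi_j\varphi_j\varphi_j^*$. Let $\nu_j$ be the spectral measure of $X-\xi_j\varphi_j\varphi_j^*$ at the vector $\varphi_j$. It has mass $v$, is carried by $[0,\infty)$, and does not depend on $\xi_j$.

Let $\nu$ be $v$ times the Marchenko–Pastur law with rate $t/v$ and jump size $v$ [16]. It depends continuously on $t$, equals $v\delta_0$ at $t=0$, and is carried by

$$[a_t,b_t]=\big[(\sqrt t-\sqrt v)_+^2,\ (\sqrt t+\sqrt v)^2\big].$$

Put $g_j(z)=\int(z-x)^{-1}d\nu_j(x)$ and $g(z)=\int(z-x)^{-1}d\nu(x)$. The latter function satisfies

$$zg^2-(z+v-t)g+v=0,\qquad\text{that is,}\qquad z=\frac vg+\frac t{1-g}.\tag{8}$$

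**Lemma 1** *Let $\mathcal C$ be the circle $|z+s|=s/2$. For each $t$, the event*

$$\mathcal G_t=\Big\{\frac1{2\pi}\int_{\mathcal C}\max_j|g_j-g|\,|dz|\le2s\sqrt\mu\Big\}$$

*has probability at least $1-4^{-q}$.*

*Proof.* Fix $z\in\mathcal C$. Put $G=(z-X)^{-1}$, $G_{ab}=\varphi_a^*G\varphi_b$, and

$$\Theta=\max\Big(\max_{a\ne b}|G_{ab}|,\ \max_j|g_j-g|\Big).$$

Since $|z-x|\ge x+s/2$ for $x\ge0$, the quantities $\|G\|$, $\|G^*(X+1)G\|$, $|g_j|$ and $|g|/v$ are all at most $2/s$.

*Fluctuations.* We use the following consequence of [7, Theorem 2]. Let $F$ be a function of independent variables, and let $F_j'$ be its value when the $j$th variable is resampled. Then, for $q\ge2$,

$$\|F-\mathbf EF\|_q\le C\sqrt q\,\Big\|\Big(\sum_j\mathbf E'|F-F_j'|^2\Big)^{1/2}\Big\|_q,$$

where $\mathbf E'$ averages over the resampled variable and $C$ is absolute.

Let $F$ be $G_{ab}$ with $a\ne b$, or $g_a=G_{aa}/(1+\xi_aG_{aa})$, in which case we set $b=a$. Changing $\xi_j$ changes $G$ by $\pm G\varphi_j\varphi_j^*G/(1\mp G_{jj})$. So it changes $F$ by at most $C|G_{aj}||G_{jb}|$. If $j=a=b$ it does not change $F$ at all. In every other case one of the two factors is at most $\Theta$. Resampling changes $\xi_j$ with probability at most $\xi_j+p_j$. Therefore

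$$\sum_j\mathbf E'|F-F_j'|^2\le C\Theta^2\sum_j(\xi_j+p_j)\big(|G_{aj}|^2+|G_{jb}|^2\big)\le C\Theta^2/s,$$

because $\sum(\xi_j+p_j)\varphi_j\varphi_j^*=X+1$. There are $N^2$ choices of $F$, and $N^{2/q}\le2$. Hence

$$\big\|\max_F|F-\mathbf EF|\big\|_q\le CL^{-1}\|\Theta\|_q.\tag{9}$$

*Expectations.* Let $G^{(j)}$ be the resolvent of $X-\xi_j\varphi_j\varphi_j^*$. Then $\varphi_j^*G^{(j)}=(1-\xi_jg_j)\varphi_j^*G$. By independence,

$$\mathbf E\,\xi_j\varphi_j^*G=tp_j\,\mathbf E\frac{\varphi_j^*G^{(j)}}{1-g_j}=tp_j\,\mathbf E\,\frac{1-\xi_jg_j}{1-g_j}\,\varphi_j^*G.$$

Insert this in $zG-1=XG$, and use (7) and (8). We obtain

$$\frac vg\,\mathbf EG-1=\mathbf E\sum_jp_jc_j\varphi_j\varphi_j^*G,\qquad c_j=t\Big(\frac{1-\xi_jg_j}{1-g_j}-\frac1{1-g}\Big).$$

Here $|c_j|\le2\Theta+\xi_j$. For a unit vector $f$, (7) gives

$$\Big\|\sum_jp_jc_j\varphi_j\varphi_j^*Gf\Big\|^2\le\sum_jp_j|c_j|^2|\varphi_j^*Gf|^2\le8\Theta^2\|G\|^2+2\mu\|G^*XG\|\le\Theta^2+\mu.$$

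Thus $\|\mathbf EG-g/v\|\le(2/s)(\mathbf E\Theta+\sqrt\mu)$. Recall that $|\varphi_a^*\varphi_b|\le\mu$ for $a\ne b$, and that $g_a=G_{aa}$ outside an event of probability at most $\mu$. It follows that $|\mathbf EG_{ab}|$ for $a\neq b$, and $|\mathbf Eg_a-g|$, are at most $Cs^{-1}(\mathbf E\Theta+\sqrt\mu)$.

Together with (9), this gives $\|\Theta\|_q\le CL^{-1}(\|\Theta\|_q+\sqrt\mu)$, so $\|\Theta\|_q\le\sqrt\mu$. The expression in the definition of $\mathcal G_t$ therefore has $q$-norm at most $s\sqrt\mu/2$. Markov's inequality completes the proof. ∎

We now introduce the barrier. Fix $\alpha\ne0$ with

$$-\frac{\sqrt v}{1-\sqrt v}<\alpha<\frac{\sqrt v}{1+\sqrt v},$$

and put $\varsigma=\operatorname{sgn}\alpha$ and $u_t=v/\alpha+t/(1-\alpha)$. Then

$$u_t-(\sqrt t+\varsigma\sqrt v)^2=\frac{\big((1-\alpha)\sqrt v-|\alpha|\sqrt t\big)^2}{\alpha(1-\alpha)}.\tag{10}$$

The numerator does not vanish for $t\in[0,1]$. Also $u_t<0$ if $\alpha<0$ and $t\le v$. So $u_t$ lies to the right of $[a_t,b_t]$ if $\varsigma=1$, and to the left if $\varsigma=-1$. The distance is at least $2\delta$, for some $\delta\in(0,1)$ independent of $t$.

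At $z=u_t$ the number $\alpha$ is a root of (8). It is a simple root, since the discriminant $(z-(\sqrt t+\sqrt v)^2)(z-(\sqrt t-\sqrt v)^2)$ is nonzero there. We have $g(u_0)=\alpha$ at $t=0$. By continuity, $g(u_t)=\alpha$ for all $t\in[0,1]$.

**Lemma 2** *Let $J_t=[a_t-\delta,b_t+\delta]$. On $\mathcal G_t$, uniformly in $t$ and $j$ as $L\to\infty$,*

$$\nu_j(\mathbb R\setminus J_t)\le L^{-3},\qquad\int_{J_t}\frac{d\nu_j(x)}{u_t-x}=\alpha+o(1).$$

*Proof.* Write $J_t=[x_0-\rho,x_0+\rho]$, where $\delta\le\rho\le3$. Put $\ell(z)=sz/(s+z)-x_0$. For $x\ge0$ the residue theorem gives

$$\frac1{2\pi i}\oint_{\mathcal C}\frac{\ell(z)^k}{z-x}\,dz=\ell(\infty)^k-\ell(x)^k.$$

The measures $\nu_j$ and $\nu$ have equal mass, and $|\ell|\le4s$ on $\mathcal C$. Hence, on $\mathcal G_t$,

$$\Big|\int\ell^k\,d(\nu_j-\nu)\Big|\le2s\sqrt\mu\,(4s)^k\le\mu^{1/4}\qquad\text{for }k\le k_0=2\lceil(\log L)^{3/2}\rceil.\tag{11}$$

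The function $\ell$ increases on $[0,\infty)$, and $\ell(x)=x-x_0+O(1/s)$ on $[0,5]$. Therefore $|\ell|\le\rho-2\delta/3$ on $[a_t,b_t]$, while $|\ell|\ge\rho-\delta/3$ on $[0,\infty)\setminus J_t$. Taking $k=k_0$ in (11), we get

$$\nu_j(\mathbb R\setminus J_t)\le(1-\delta/9)^{k_0}+\mu^{1/4}(2/\delta)^{k_0}\le L^{-3}.$$

Now fix $k$. The last bound, (11) for $2k$, and the Cauchy–Schwarz inequality show that the complement of $J_t$ contributes $o(1)$ to $\int\ell^kd\nu_j$. Thus

$$\int_{J_t}(x-x_0)^kd\nu_j=\int(x-x_0)^kd\nu+o(1).$$

The expansion of $1/(u_t-x)$ in powers of $x-x_0$ converges geometrically on $J_t$, uniformly in $t$. Since $g(u_t)=\alpha$, the second claim follows. ∎

**Lemma 3** *At $t=1$ we have $\varsigma(X-u_1)\le3\eta$ with probability at least $1-e^{-cL^2}$.*

*Proof.* Put $Z=\varsigma(X-u_t)$ and $\kappa=\varsigma/(1-\alpha)$. Choose $\beta<1$ of the same sign as $\alpha$, with $|\beta|>|\alpha|$, and so close to $\alpha$ that $\kappa'=\varsigma/(1-\beta)<\kappa+\eta$.

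*Adding one vector.* Suppose that $\mathcal G_t$ holds and $\xi_j=0$. Write $\varphi_j=a+b$, where $a$ lies in the spectral subspace of $X$ for $J_t$ and $b$ is orthogonal to that subspace. The identity

$$\frac{aa^*}\beta+\frac{bb^*}{1-\beta}-(a+b)(a+b)^*=\frac{((1-\beta)a-\beta b)((1-\beta)a-\beta b)^*}{\beta(1-\beta)}$$

gives

$$Z+\varsigma\varphi_j\varphi_j^*\le Z+|\beta|^{-1}aa^*+\kappa'bb^*.$$

The right side is block diagonal. On the first block $Z$ is negative definite, and $a^*(-Z)^{-1}a\le|\beta|$ by Lemma 2. Hence $Z+|\beta|^{-1}aa^*\le0$ there.

On the second block we use the Golden–Thompson inequality $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$. Since $q\|b\|^2\le1/L$ by Lemma 2, we have $e^{q\kappa'bb^*}\le1+q(\kappa+\eta)bb^*$. Also $b^*e^{qZ}b$ differs from $\varphi_j^*e^{qZ}\varphi_j$ by at most one. By monotonicity of the trace exponential,

$$\operatorname{tr}e^{q(Z+\varsigma\varphi_j\varphi_j^*)}-\operatorname{tr}e^{qZ}\le N+Cq+q(\kappa+\eta)\,\varphi_j^*e^{qZ}\varphi_j.\tag{12}$$

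*The potential.* Put

$$W=e^{q(Z-2\eta t-\eta)},\qquad\Phi=\operatorname{tr}W,\qquad h(x)=\frac x{1+x}.$$

Let $\nabla_j$ denote the increment caused by setting $\xi_j=1$, and let $p_j'=p_j(1-\xi_j)/(1-tp_j)$. Differentiation of the product measure gives

$$\frac d{dt}\mathbf E\,h(\Phi)=\mathbf E\Big[-q(\kappa+2\eta)\Phi h'(\Phi)+\sum_jp_j'\,\nabla_jh(\Phi)\Big].\tag{13}$$

The expression in brackets is always at most $Cq+N$. We estimate it more closely on $\mathcal G_t$.

The operator $M'=\sum p_j'\varphi_j\varphi_j^*$ satisfies $1-\mu X\le M'\le1+2\mu$. We claim that

$$(\kappa+\eta)\operatorname{tr}(M'W)\le(\kappa+2\eta)\Phi+CNe^{-q\eta}.\tag{14}$$

If $\kappa+\eta\ge0$, this follows from the upper bound on $M'$. Otherwise $\varsigma=-1$ and $u_t\le1$. Since $xe^{-q(x-1)}\le1$ for $x\ge2$, we then have $\operatorname{tr}(XW)\le2\Phi+Ne^{-q\eta}$, and (14) follows from the lower bound on $M'$.

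By concavity, $\nabla_jh(\Phi)\le h'(\Phi)\nabla_j\Phi$, and $0<h'\le1$. So (12) and (14) bound the bracket in (13) by $CqN^2e^{-q\eta}$ on $\mathcal G_t$. At $t=0$ we have $\Phi\le Ne^{-q\eta}$. Integrating (13) and using Lemma 1, we find that at $t=1$

$$\mathbf E\,h(\Phi)\le CqN^2\big(e^{-q\eta}+4^{-q}\big).$$

If $Z$ has an eigenvalue above $3\eta$, then $h(\Phi)\ge1/2$. Since $q=L^2$ and $N\le e^{5L}$, the lemma follows. ∎

*Proof of Theorem 3.* By (10), $u_1$ tends to $(1\pm\sqrt v)^2$ as $\alpha$ tends to the ends of its range. Apply Lemma 3 with one $\alpha$ near each end. We find that under (7) the spectrum of $X$ at $t=1$ lies in

$$J=\big[(1-\sqrt v)^2-4\eta,\ (1+\sqrt v)^2+4\eta\big]$$

with probability at least $1-2e^{-cL^2}$.

In the general case we add vectors to achieve (7). Let $M=\sum p_j\varphi_j\varphi_j^*\le1$, and take a prime $n\in[e^{2L},2e^{2L}]$. Embed the span of the $\varphi_j$ in the first $N$ coordinates of $\mathbb C^n$ so that $M$ is diagonal. Consider the $n^2$ vectors

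$$\zeta_{ab}=\big(e^{2\pi i(ak^2+bk)/n}\big)_{k=1}^n,\qquad a,b\in\mathbb Z/n\mathbb Z.$$

They satisfy $\sum\zeta_{ab}\zeta_{ab}^*=n^2$. By the evaluation of Gauss sums, their mutual inner products have modulus at most $\sqrt n$. Adjoin the vectors

$$\psi_{ab}=\theta(1-M)^{1/2}\zeta_{ab},\qquad\theta^2=\frac v{n-\operatorname{tr}M}\le\frac2n,$$

each with probability $(\theta n)^{-2}\le1/(vn)$. Their squared norms equal $v$. Their mutual inner products are at most $\theta^2(\sqrt n+N)$ in modulus, and their inner products with the $\varphi_j$ are at most $\theta\sqrt N$. For large $L$ these two bounds and the new probabilities are below $\mu$. The enlarged system has at most $e^{5L}$ vectors and satisfies (7).

Let $\tilde X$ be its random sum, and let $H=\sum(\xi_j-p_j)\varphi_j\varphi_j^*$. The conditional expectation of $\tilde X$ given the original $\xi_j$ is $1+H$. Let $\Psi$ denote the largest distance from an eigenvalue of a Hermitian matrix to $J$. This function is convex, so

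$$\mathbf E\Psi(1+H)\le\mathbf E\Psi(\tilde X)\le2e^{5L-cL^2}.$$

Thus $\Psi(1+H)\le\eta$ with probability at least $1-e^{-L}$. Replacing $\eta$ by $\eta/5$ finishes the proof. ∎

## 5. Analysis of the Thinned Design

In this section $\eta$ is fixed and $d$ is large. All estimates are uniform in the shape. The first lemma supplies the small inner products required by Theorem 3.

**Lemma 4** *For every $c\in(0,1)$ there is $c'>0$ such that the following holds for large $d$. If $K$ is a shape and $|K|\,\mathrm{Nm}(z)\ge c^d$, then*

$$\Big|\int_Ke^{2\pi i\omega\cdot z}d\omega\Big|\le e^{-c'\sqrt d}\,|K|.$$

*Proof.* After a diagonal change of variables, $z=(1,\dots,1)$ and $|K|\ge c^d$.

Suppose first that some semi-axis, say $a_1$, exceeds $e^{\sqrt d}$. The projection of $K$ along the first axis equals its central section $K_0$, and $|K|\ge2a_1|K_0|/d$. Integrating first in $\omega_1$, we bound the integral by $|K_0|/\pi\le d\,e^{-\sqrt d}|K|$.

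Suppose now that all semi-axes are at most $e^{\sqrt d}$. By symmetry, the modulus of the integral is at most $\int_K\prod|\cos2\pi\omega_i|\,d\omega$. Put $b=c/20$. There is $\delta>0$ such that the mean of $|\cos2\pi u|$ over $[-l,l]$ is at most $1-\delta$ for all $l\ge b$. Let $\chi(u)=1$ for $|u|\le b$, and $\chi(u)=1-\delta$ otherwise. Then

$$\int_{-l}^l|\cos2\pi u|\,du\le\int_{-l}^l\chi(u)\,du\qquad\text{for all }l\ge0.$$

Every section of $K$ parallel to an axis is a symmetric interval. We may therefore replace the factors one at a time, and obtain the bound $\int_K\prod\chi(\omega_i)\,d\omega$.

Let $k=\lfloor\sqrt d\rfloor$. The points with more than $k$ coordinates outside $[-b,b]$ contribute at most $(1-\delta)^{\sqrt d}|K|$. The other points have total volume at most

$$\binom dk(2e^{\sqrt d})^k(2b)^{d-k}\le e^{d+o(d)}(c/10)^d\le2^{-d}|K|.\qquad∎$$

Fix a shape $K$ and a number $v\in\eta\mathbb Z\cap(0,1)$. Let $K_v$ be the centered band of shape $K$ that has volume $v$ and equal semi-axes. By (2), these lie in $[1/4,d/2]$. From now on $\varphi_x$ is the reproducing kernel of $BL(K_v)$.

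A *view* is a set

$$\mathsf a\Gamma-(u,\tau_0,0),$$

where $\mathsf a$ is a positive diagonal matrix of determinant one that fixes the $y$ coordinates. Its points inherit their labels from $\Gamma$. The lattice $\mathsf a\Gamma$ still satisfies (3). For a point $\gamma=(x,\tau,y)$ of a view, put $p_\gamma=P(y)$ and $\xi_\gamma=\mathbf 1\{U_{[\gamma]}<p_\gamma\}$.

**Lemma 5** *For every view and every $F\in BL(K_v)$,*

$$(1-5\eta)\|F\|^2\le\sum_{\gamma:\,|\tau|\le1/2}p_\gamma|F(x)|^2\le(1-\eta)\|F\|^2.$$

*Proof.* Take integrable band-limited functions $b_-\le\mathbf 1_{[-1/2,1/2]}\le b_+$ with integrals $1-\eta$ and $1+\eta$, for instance Selberg's functions. Let $[-\Omega,\Omega]$ contain their spectra, where $\Omega=\Omega(\eta)$. Then

$$b_-(\tau)w(y)-b_+(\tau)w(y)\frac{|y|^2}{r^2}\ \le\ w(y)\mathbf 1_{\{|\tau|\le1/2,\,|y|\le r\}}\ \le\ b_+(\tau)w(y).$$

The left side has integral at least $1-3\eta$, and the right side has integral $1+\eta$.

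Multiply either of these two functions by $|F(x)|^2$. The product is integrable and has spectrum in $2K_v\times[-\Omega,\Omega]\times[-\frac12,\frac12]^m$. By (2), $\mathrm{Nm}\le\Omega<2^D$ on this set. By (3), the set contains no nonzero vector of the dual lattice. The Poisson formula shows that $V$ times the sum of the product over the view equals its integral. It remains to multiply by $1-2\eta$. ∎

A *patch* is the intersection of a view with the region

$$\mathcal R=[-d^5,d^5]^d\times[-\tfrac12,\tfrac12]\times\{|y|\le r\}.$$

There are infinitely many patches. The periodic labels allow us to control all of them by finitely many events.

**Lemma 6** *With probability at least $1-e^{-D^7/2}$, every patch $\Pi$ satisfies*

$$v-2\sqrt v-2\eta\le\sum_{\gamma\in\Pi}(\xi_\gamma-p_\gamma)\varphi_x\varphi_x^*\le v+2\sqrt v+2\eta.\tag{15}$$

*Proof.* *Inner products.* Let $(z,\tau,y)$ be the difference of two distinct points of a patch. Then $|\tau|\le1$ and $|y|\le2R\sqrt m$. The inequality of arithmetic and geometric means gives $\mathrm{Nm}(y)\le(2R)^m$. By (3), $\mathrm{Nm}(z)\ge(4R\Delta)^{-D}$. Since $D\le4d$, Lemma 4 applies. Hence the kernels at distinct points of a patch have inner products at most $e^{-c'\sqrt d}$ in modulus.

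*Labels.* By Hermite's inequality, $\mathsf a\Gamma$ has a basis with $\prod|b_i|\le2^{D^2}V$. By (3), each $|b_i|\ge\sqrt D/(2\Delta)\ge1$. Hence each $|b_i|\le2^{D^2}$.

Choose a point $\gamma_0$ of a nonempty patch, and write its points as $\gamma_0+\sum k_ib_i$. Cramer's rule and Hadamard's inequality give

$$|k_i|\le2^{D^2}\operatorname{diam}\mathcal R<Q/2.$$

So the patch has at most $Q^D=4^{D^3}$ points, and their labels are distinct. The corresponding variables $U_{[\gamma]}$ are therefore independent.

*Counting.* Make these choices for every nonempty patch. Call two patches equivalent if they agree in the following data:

1. the labels of $\gamma_0$ and of $\mathsf a^{-1}b_1,\dots,\mathsf a^{-1}b_D$;
2. the set of coefficient vectors $k$ of their points;
3. the coordinates of $\gamma_0,b_1,\dots,b_D$, rounded to multiples of $e^{-2D^4}$.

The first item has at most $Q^{D(D+1)}$ values, and the third has $e^{O(D^6)}$ values. The set in the second item is cut out of the integer cube $\max|k_i|<Q/2$ by $d+2$ quadratic inequalities. Sets given by one quadratic inequality have Vapnik–Chervonenkis dimension at most $(D+1)^2$. By the Sauer–Shelah lemma, the second item has at most $(Q^D+1)^{(D+1)^2(d+2)}$ values. Altogether there are $e^{O(D^6)}$ classes, and they do not depend on the variables $U_c$.

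*Approximation.* In equivalent patches, points with the same $k$ have the same label and are within $e^{-D^4}$ of each other. The maps $y\mapsto P(y)$ on $\{|y|\le r\}$ and $x\mapsto\varphi_x\varphi_x^*$ have Lipschitz constants polynomial in $d$. So corresponding probabilities, and corresponding operators, differ by at most $\delta_0=e^{-D^4/2}$. Note that $Q^D\delta_0=o(1)$.

Choose one patch in each class. For its points put

$$p_\gamma^\pm=\max(p_\gamma\pm\delta_0,0),\qquad\xi_\gamma^\pm=\mathbf 1\{U_{[\gamma]}<p_\gamma^\pm\},\qquad H^\pm=\sum(\xi^\pm_\gamma-p^\pm_\gamma)\varphi_x\varphi_x^*.$$

For every patch of the class, the indicators lie between the corresponding $\xi^-_\gamma$ and $\xi^+_\gamma$. Hence the operator in (15) lies between $H^--o(1)$ and $H^++o(1)$.

Apply Theorem 3 to $H^\pm$ with $L=D^7$, so that $\mu=\exp(-343\log^3D)$. The inner products are below $\mu$ by the first step. The probabilities are at most $2^{-D}+\delta_0\le\mu$. By Lemma 5, $\sum p_\gamma^\pm\varphi_x\varphi_x^*\le1-\eta+o(1)\le1$. Thus the theorem applies, and the total exceptional probability is at most $2e^{O(D^6)}e^{-D^7}$. ∎

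*Proof of Theorem 2.* By (5) and Lemma 6, with probability at least $1-e^{-d}$ we have $|\lambda-1|\le4\eta$, and (15) holds for all listed shapes and all $v\in\eta\mathbb Z\cap(0,1)$. Assume this. We first treat the design $\Lambda^\circ$ of (4).

Let $S$ be a band of a listed shape $K$, with $v_0=|S|/|I|<1-2\eta$. By modulation we may assume that $S$ is centered. Choose $v\in\eta\mathbb Z$ with $v_0+\eta\le v\le v_0+2\eta$.

Choose a positive diagonal $d\times d$ matrix $\mathsf a'$ of determinant $|I|$ such that $S_0=(\mathsf a')^{-1}S$ has equal semi-axes. Then $|S_0|=v_0$ and $S_0\subset(1-\eta/d)K_v$. For $f\in BL(S)$ write $f(x)=F(\mathsf a'x)$, so that $F\in BL(S_0)$. Take the view with $\mathsf a=\operatorname{diag}(\mathsf a',|I|^{-1},1,\dots,1)$ and $u=0$ in which $I$ becomes $[-\frac12,\frac12]$. Then

$$\|F\|^2=|I|\,\|f\|^2,\qquad\sum_{x\in\Lambda^\circ_I}|f(x)|^2=\sum_{\gamma:\,|\tau|\le1/2}\xi_\gamma|F(x)|^2.\tag{16}$$

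It remains to pass from patches to the whole view. Put

$$\psi(x)=\prod_{i=1}^d\frac{d^{3/2}\sin(\pi d^{-3}x_i)}{\pi x_i},\qquad\theta_d=\int_{[-d^5,d^5]^d}\psi(x)^2dx.$$

Then $\|\psi\|=1$ and $1-1/d\le\theta_d\le1$. The spectrum of $\psi$ lies in $[-d^{-3},d^{-3}]^d\subset4d^{-2}K_v$. Therefore $F_u=F(\cdot+u)\psi$ belongs to $BL(K_v)$ for every $u$, and $\int\|F_u\|^2du=\|F\|^2$. By Fubini's theorem,

$$\theta_d\sum_{\gamma:\,|\tau|\le1/2}(\xi_\gamma-p_\gamma)|F(x)|^2=\int\sum_{\substack{\gamma:\,|\tau|\le1/2\\ \|x-u\|_\infty\le d^5}}(\xi_\gamma-p_\gamma)|F_u(x-u)|^2\,du.$$

The sums converge absolutely, because only points with $|y|\le r$ contribute and their $x$ components are uniformly separated.

The inner sum is the quadratic form of the operator in (15), taken at $F_u$, for the patch of the view translated by $-u$. Integrate (15) in $u$ and add the estimate of Lemma 5. This gives

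$$\big((1-\sqrt v)^2-8\eta\big)\|F\|^2\le\sum_{\gamma:\,|\tau|\le1/2}\xi_\gamma|F(x)|^2\le\big((1+\sqrt v)^2+8\eta\big)\|F\|^2.$$

In view of (16), these are bounds of the form (1) for $\Lambda^\circ_I$, with $t=|I|$. Replacing $v$ by $v_0$ changes them by $O(\sqrt\eta)$. Passing from $\Lambda^\circ$ to $\Lambda$ rescales time by $\lambda=1+O(\eta)$ and changes them by $O(\eta)$. The implied constants are absolute. A sufficiently small $\eta=\eta(\varepsilon)$ therefore gives the stated bounds in the whole range $|S|\le(1-\varepsilon)|I|$. ∎

## 6. Concluding Remarks

We have shown that one design can be stopped at any time and used for bands of prescribed symmetric convex shapes, with arbitrary bandwidths along the axes. Any fixed margin above the Landau rate suffices, and the noise amplification is then bounded independently of the dimension. No lattice has this property, even for boxes and a single density.

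The result is an existence theorem. The thinned design uses a finite but very large table of random numbers, and we have not computed $d_0$ or $C(\varepsilon)$.

Three questions remain open here. The first is whether the constants $(1\pm\sqrt v)^2$ are optimal as $d\to\infty$. The second is what happens at the critical rate $|S|=|I|$. The third is whether one design can serve all shapes at once with dimension-free constants, as the plain design does in each fixed dimension.
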